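# Characterizing Constant and Saturating Causal Effects in Nonparanormal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is easiest to interpret when it has a simple form, such as a single coefficient or a saturation curve. Mahmoudi and Wit (2016) showed that in a nonparanormal system the causal effect is a function of the cause, and they found both forms, approximately, in gene expression data. A single effect can have either form, but the effects in a network share their marginal transformations. In this paper, we determine when a whole network can. For every directed acyclic graph and every value of its latent parameters, we find all margins with a moment of order above one for which all causal effects are constant. For almost all parameters of a connected graph, constant effects force normality unless the graph is a polytree or its only cycle is an incoherent feed-forward loop. We then show that all Michaelis–Menten or Hill responses to one cause have the same half-saturation constant and Hill coefficient. In a faithful network with a directed path of length two, the responses cannot all be of this type.

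## 1 Introduction

Scientists who study a system of interacting variables want to know how each variable responds when another is set from outside. The shape of that response is often read as evidence about the mechanism. If the response is computed from a model fitted to observational data, then one should first know which shapes the model can produce.

Pearl (2009) expresses such responses through the observational distribution and a causal directed acyclic graph (DAG). For Gaussian data every response is linear, and Maathuis et al. (2009) estimate its slope in each DAG of a Markov equivalence class. Liu et al. (2009) enlarged the Gaussian family to the nonparanormal, in which each variable is an increasing function of a latent Gaussian one, and Harris and Drton (2013) showed that the equivalence class can still be learned. Nandy et al. (2017) and Nazari and Arashi (2026) study causal effects among the latent variables. Mahmoudi and Wit (2016) instead derived the effect on the measured scale, where it generally varies with the cause. In an application to the circadian clock of *Arabidopsis thaliana*, some of their estimated effects were nearly constant. The others decayed for large values of the cause, which they compared with Michaelis–Menten kinetics.

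This raises a question that, as far as we know, has not been considered. Which nonparanormal networks have only constant effects, and which have only Michaelis–Menten responses?

The closest earlier results characterize the normal law by linear regressions (Kagan et al., 1973; Bryc, 1995). In particular, the Hermite expansion of Lancaster (1957) implies that a dependent nonparanormal pair with finite variances is normal if both of its regressions are linear. That argument does not extend to confounded effects, whose operators are not diagonal in the Hermite bases of the margins. We use instead the theorems of Widder (1944, 1963) on positive solutions of the heat equation, together with the notion of balance from gain graphs (Zaslavsky, 1989). Several functions that appear in our answer are known in other roles: the transformations of Johnson (1949), the exponential martingales characterized by Kühn and Schilling (2021), and the Φ-martingale of Jeanblanc and Vrins (2018). Our contribution is to find all solutions and the networks that admit them.

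In Section 2, we set up the model and link it to the heat equation. In Section 3, we classify the systems with constant effects. In Section 4, we turn the classification into conditions on the graph. In Section 5, we characterize the networks whose responses are all of Michaelis–Menten or Hill type.

## 2 Causal effects in nonparanormal graphs

In this section we define the response curve and attach a solution of the heat equation to each margin.

### 2.1 Response curves

Let $G$ be a DAG on $\{1,\dots,p\}$. Cycles and connectedness refer to its skeleton, and $G$ is a *polytree* if the skeleton is a tree. A pair $(i,j)$ with $i\ne j$ is *ancestral*, and $i$ is an *ancestor* of $j$, if there is a directed path from $i$ to $j$. The nonparanormal system on $G$ is

$$X_j=f_j(Z_j),\qquad Z_j=\sum_{i\in \mathrm{pa}(j)}b_{ij}Z_i+\varepsilon_j, \tag{1}$$

where the $\varepsilon_j\sim N(0,\omega_j)$ are independent, $\omega_j>0$, and each $f_j$ is continuous and strictly increasing. We write $s_j=\operatorname{Var}Z_j$. Throughout the paper we assume that the *tail index* $q_j=\sup\{q:E|X_j|^q<\infty\}$ exceeds one for every $j$.

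Let $\beta_{ij}$ be the sum of the weight products over all directed paths from $i$ to $j$, with $\beta_{jj}=1$. Put

$$W_{ij}=Z_j-\beta_{ij}Z_i=\sum_m(\beta_{mj}-\beta_{mi}\beta_{ij})\varepsilon_m,\qquad \tau_{ij}^2=\operatorname{Var}W_{ij}.$$

Setting $Z_i=z$ in (1) turns $Z_j$ into $\beta_{ij}z+W_{ij}$. The *response curve* $m_{ij}(x)=E[X_j\mid \mathrm{do}(X_i=x)]$ therefore satisfies

$$m_{ij}(f_i(z))=E f_j(\beta_{ij}z+\tau_{ij}\xi),\qquad \xi\sim N(0,1). \tag{2}$$

The causal effect of Mahmoudi and Wit (2016) is $m_{ij}'$, and their series arises from a Taylor expansion of $f_j$ in (2). The effect is *constant* if (2) converges absolutely for all $z$ and $m_{ij}$ is affine. If $\beta_{ij}=0$, the effect is zero.

We call an ancestral pair $(i,j)$ *confounded* if some ancestor of $i$ has a directed path to $j$ that avoids $i$. For every pair,

$$s_j=\beta_{ij}^2s_i+\tau_{ij}^2+\kappa_{ij},\qquad \kappa_{ij}=2\sum_m\omega_m\beta_{mi}\beta_{ij}(\beta_{mj}-\beta_{mi}\beta_{ij}). \tag{3}$$

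For an unconfounded pair, $W_{ij}$ is independent of $Z_i$ and $\kappa_{ij}=0$.

### 2.2 Margins as positive temperatures

Let $\phi_t$ be the $N(0,t)$ density. A *positive temperature* on an open interval $I$ is a positive solution of $\partial_tu=\frac12\partial_z^2u$ on $\mathbb R\times I$. We use two theorems of Widder (1944, 1963). In both, $\mu$ is a nonzero positive measure that is uniquely determined by $u$.

**(W1)** If $I$ has a finite left endpoint $t_0$, the positive temperatures on $I$ are exactly the convergent integrals $u(z,t)=\int\phi_{t-t_0}(z-y)\,\mu(dy)$.

**(W2)** If $I$ is unbounded below, they are exactly the convergent integrals $u(z,t)=\int e^{yz+y^2t/2}\,\mu(dy)$.

By (W1), $u(\cdot,t)=\phi_{t-t'}*u(\cdot,t')$ for $t'<t$. Convolution with $\phi_t$ is injective, by uniqueness of Laplace transforms. Two positive temperatures that agree at one time thus agree at all common times. Each therefore has a unique maximal extension as a positive temperature, whose interval we call its *lifetime*.

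If $E|X_j|^q<\infty$, then $|f_j(y)-f_j(0)|^q\Pr(Z_j>|y|)$ is bounded, by monotonicity. Hence $f_j(y)=O(e^{y^2/2t})$ and $\phi_t*df_j$ is finite for every $t\in(0,qs_j)$. Conversely, if $\phi_t*df_j$ is finite, then $f_j(y)=O(e^{y^2/2t})$ and $q_j\ge t/s_j$.

We let $u_j$ be the maximal extension of $\phi_t*df_j$. Its lifetime has right endpoint $q_js_j$, so the moment assumption says that it contains $(0,s_j]$. The function $u_j$ is constant exactly when $f_j$ is affine, that is, when $X_j$ is normal.

Composition with a map $(z,t)\mapsto(\lambda z,\lambda^2t+\delta)$, $\lambda\neq0$, preserves maximal positive temperatures. We write $u\propto\tilde u$ if the lifetimes coincide and the ratio is constant.

**Lemma 1.** *Let $i\neq j$, $\beta_{ij}\neq0$ and $g_{ij}(z,t)=(\beta_{ij}z,\beta_{ij}^2t+\tau_{ij}^2)$. The effect of $X_i$ on $X_j$ is constant if and only if $u_i\propto u_j\circ g_{ij}$.*

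*Proof.* We drop the indices of $\beta$ and $\tau$ and let $F(z)$ be the right side of (2). If $F$ is finite, it is strictly monotone, and Tonelli's theorem gives

$$(\phi_t*|dF|)(z)=|\beta|\,(\phi_{\beta^2t+\tau^2}*df_j)(\beta z).$$

If the effect is constant, then $|dF|\propto df_i$. Both sides are then finite for small $t>0$, so $u_i$ and $u_j\circ g_{ij}$ are proportional at those times, and hence on their lifetimes.

Conversely, let $u_i\propto u_j\circ g_{ij}$. Then $\tau^2<q_js_j$, so $F$ is finite. The display and injectivity give $|dF|\propto df_i$, so $F$ is an affine function of $f_i$. ∎

## 3 Constant causal effects

In this section we find all margins for which a given collection of effects is constant, and then work out the smallest examples.

### 3.1 General classification

Let $\mathcal S$ be a set of ancestral pairs with $\beta_{ij}\ne0$ that is connected as an undirected graph. To treat all effects of a system, one takes all such pairs and considers each component separately.

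Fix a spanning tree of $\mathcal S$ and nonzero numbers $a_v$ with $a_i=\beta_{ij}a_j$ on the tree. Let $\Lambda$ be the multiplicative group generated by $\lambda_{ij}=\beta_{ij}a_j/a_i$ for $(i,j)\in\mathcal S$. We call $\mathcal S$ *balanced* if $\Lambda\subseteq\{1,-1\}$. Equivalently, the product of $|\beta_{ij}|^{\pm1}$ around every cycle is one, where the exponent records the direction of traversal. We call $\mathcal S$ *consistent* if the linear system

$$T_j=\beta_{ij}^2T_i+\tau_{ij}^2,\qquad (i,j)\in\mathcal S, \tag{4}$$

has a real solution. A nonzero, locally finite measure $\mu$ is *homogeneous of degree $\alpha\geq0$* if $\mu(\lambda B)=|\lambda|^\alpha\mu(B)$ for all $\lambda\in\Lambda$ and all Borel sets $B$. Examples are $|y|^{\alpha-1}dy$ for $\alpha>0$ and the point mass at zero for $\alpha=0$.

Two families of transformations will occur:

$$f_v'(z)\propto\int\phi_{-a_v^2T_v}(a_vz-y)\,\mu(dy), \tag{5}$$

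$$f_v'(z)\propto\int\exp\!\big(a_vyz-\tfrac12a_v^2T_vy^2\big)\,\mu(dy). \tag{6}$$

The measure $\mu$ is the same for all vertices, and the location and scale of each $X_v$ are free. If $T_v=0$, then (5) means that $df_v$ is proportional to the image of $\mu$ under $y\mapsto y/a_v$. In that event $\mu$ must have no atoms and full support.

**Theorem 1.** *The effects in $\mathcal S$ are all constant if and only if the transformations at the vertices of $\mathcal S$ have the following form.*

*(a) Let $\mathcal S$ be balanced and consistent, and take the solution of (4) with $\max_vT_v=0$. Then (5) holds. The measure $\mu$ is arbitrary, except that it is symmetric if $-1\in\Lambda$, and $\int e^{-y^2/2t}\mu(dy)<\infty$ for some $t>\max_va_v^2(s_v-T_v)$.*

*(b) Let $\mathcal S$ be balanced and not consistent. Then $f_v'(z)\propto Ae^{\theta a_vz}+Be^{-\theta a_vz}$ with $\theta,A,B\ge0$ and $A+B>0$, where $A=B$ if $-1\in\Lambda$.*

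*(c) Let $\mathcal S$ be consistent and not balanced, so that (4) has a unique solution.*

- *If $T_v\le0$ for all $v$, then (5) holds with $\mu$ homogeneous.*
- *If $T_v>s_v$ for all $v$, then (6) holds with $\mu$ homogeneous. When the degree is positive, $X_v$ has tail index $T_v/s_v$.*
- *Otherwise all $f_v$ are affine.*

*(d) Let $\mathcal S$ be neither balanced nor consistent. Then all $f_v$ are affine.*

*Proof.* We first reduce the problem to a single temperature with a group of symmetries. We then treat the balanced and unbalanced cases in turn.

*Step 1.* Choose numbers $d_v$ with $d_i=d_j+a_j^2\tau_{ij}^2$ on the tree, and put $g_v(z,t)=(a_vz,a_v^2t+d_v)$. Then $g_i=g_j\circ g_{ij}$ on the tree. By Lemma 1, the effects on the tree are constant exactly when there is a maximal positive temperature $u$ with $u_v\propto u\circ g_v$ for all $v$.

Let $\Gamma$ be the group generated by the maps

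$$g_j\circ g_{ij}\circ g_i^{-1}:(z,t)\mapsto(\lambda_{ij}z,\lambda_{ij}^2t+\delta_{ij}),\qquad (i,j)\in\mathcal S,$$

where this formula defines $\delta_{ij}$. By Lemma 1 again, the remaining effects are constant exactly when

$$u\circ\gamma\propto u\quad\text{for all }\gamma\in\Gamma. \tag{7}$$

In particular, $\Gamma$ then preserves the lifetime $I$ of $u$.

A given $u$ yields transformations satisfying our assumptions exactly when

$$(d_v,\,d_v+a_v^2s_v]\subset I\quad\text{for all }v \tag{8}$$

and the measures given by (W1) at the times $d_v$ have no atoms and full support. The latter condition is automatic when $d_v\in I$.

The solutions of (4) on the tree are $T_v=(t^*-d_v)/a_v^2$ with $t^*\in\mathbb R$. They solve all of (4) exactly when $\Gamma$ fixes the time $t^*$. In that event we subtract $t^*$ from every $d_v$, which gives

$$g_v(z,t)=\big(a_vz,\,a_v^2(t-T_v)\big),\qquad \Gamma=\{(z,t)\mapsto(\lambda z,\lambda^2t):\lambda\in\Lambda\}.$$

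*Step 2.* Let $\mathcal S$ be balanced. If it is consistent, all $\delta_{ij}$ vanish and we may take $t^*=\min_vd_v$. Then (8) reads $(0,\max_va_v^2(s_v-T_v)]\subset I$, and (W1) gives (5) with the stated integrability. Condition (7) is void unless $-1\in\Lambda$, when it says that $\mu$ is symmetric. This proves (a).

If $\mathcal S$ is not consistent, some generator has $\delta=\delta_{ij}\ne0$. Its square shifts time by $2\delta$, so $I=\mathbb R$. By (W2) and (7), $e^{\delta y^2}\mu(dy)\propto\mu(dy)$. Thus $\mu$ is carried by a set $\{\theta,-\theta\}$, and

$$u(z,t)=(Ae^{\theta z}+Be^{-\theta z})e^{\theta^2t/2}.$$

Every time shift multiplies this function by a constant. For $\theta>0$, a reflection in $z$ does so exactly when $A=B$. For $\theta=0$ we may take $A=B$. This proves (b).

*Step 3.* Let $\mathcal S$ be unbalanced. Then $\Gamma$ contains a map $\gamma$ with $|\lambda|<1$. It has a unique fixed point, which attracts the whole plane.

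If $I=\mathbb R$, evaluating (7) at the fixed point gives $u\circ\gamma=u$. Then $u=\lim_n u\circ\gamma^n$ is constant. If $I\ne\mathbb R$, every element of $\Gamma$ fixes each finite endpoint of $I$, because it preserves $I$ and is increasing in time. Then $\mathcal S$ is consistent. Since affine transformations always give constant effects, this proves (d).

In case (c), zero is the only fixed time, so a nonconstant $u$ has $I=(0,\infty)$ or $I=(-\infty,0)$. Condition (8) becomes $T_v\le0$ for all $v$ in the first case, and $T_v>s_v$ for all $v$ in the second. Now (W1) gives (5) and (W2) gives (6).

By uniqueness of $\mu$, (7) says that $\mu(\lambda\,\cdot)=\chi(\lambda)\mu$ for a homomorphism $\chi:\Lambda\to(0,\infty)$. Applying this to a symmetric interval of positive mass shows that $\chi(\lambda)\ge1$ whenever $|\lambda|\ge1$. So $\log\chi$ is a monotone additive function of $\log|\lambda|$, and $\chi(\lambda)=|\lambda|^\alpha$ with $\alpha\geq0$.

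Conversely, a homogeneous measure has polynomial growth. The Widder integral therefore converges on the whole half-line and satisfies (7). Constant $u$ corresponds to Lebesgue measure in (5) and to the point mass at zero in (6). For positive degree in (6), $u$ is not constant, so $u_v$ has lifetime $(-\infty,T_v)$ and $q_v=T_v/s_v$. ∎

The proof uses only the numbers $\beta_{ij}$ and $\tau_{ij}$. The theorem therefore also holds when the pairs are taken from several DAGs for the same latent vector. In applications it is convenient to put $D_v=T_v-s_v$, so that by (3) the system (4) becomes

$$D_j=\beta_{ij}^2D_i-\kappa_{ij}. \tag{9}$$

### 3.2 Special cases

Suppose that all weights are nonzero and that $G$ has exactly one cycle, formed by two directed paths from $i$ to $j$ with weight products $P$ and $Q$. Let $k$ be an interior vertex of the first path. The Appendix shows that $\kappa_{kj}=2s_iPQ$, and that (9) for the pairs $(i,k)$, $(i,j)$ and $(k,j)$ reduces to

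$$(2P+Q)D_i=-2Ps_i. \tag{10}$$

If the second path is a single edge, the cycle is a *feed-forward loop*. Following Mangan and Alon (2003), it is *coherent* if $r=Q/P$ is positive and *incoherent* otherwise.

**The loop on three vertices.** Let $G$ have the edges $1\to2\to3$ and $1\to3$, with $r\neq-1$, and put $\rho_v=\operatorname{corr}(Z_1,Z_v)$. The group $\Lambda$ is generated by $1+r$. For $r\ne-2$, (10) gives $T_v/s_v=1-2\rho_v^2/(2+r)$. Theorem 1 yields the following list.

| Ratio $r$ | Non-normal margins with constant effects |
|---|---|
| $r>0$ | none |
| $-2<r<0$ | family (5) if $\min(\rho_2^2,\rho_3^2)\ge1+r/2$, otherwise none |
| $r=-2$ | $\sinh(\theta\lvert a_v\rvert z)$, up to location and scale |
| $r<-2$ | family (6), with tail indices $1+2\rho_v^2/\lvert 2+r\rvert$ |

For example, let $Z_2=2Z_1+\varepsilon_2$ and $Z_3=Z_2-Z_1+\varepsilon_3$, with $\omega=(9,1,1)$. Then $T=(-3,-11,-1)$, and $\mu(dy)=y^2dy$ gives

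$$X_1=Z_1^3+9Z_1,\qquad X_2=Z_2^3+33Z_2,\qquad X_3=Z_3^3+3Z_3.$$

The identity $E(x+\tau\xi)^3=x^3+3\tau^2x$ confirms that $m_{12}(x)=8x$ and $m_{13}(x)=m_{23}(x)=x$.

**An instrument.** Let $w\to k\to j$, and let an unobserved vertex $i$ point to both $k$ and $j$. The three observed pairs have $\Lambda=\{1\}$. The two pairs starting at $w$ give $D_j=\beta_{kj}^2D_k$, which contradicts (9) for $(k,j)$. So case (b) applies, and the margins must be normal, lognormal up to an affine map, or of Johnson's type $S_U$.

**The moment assumption.** A finite mean alone would not suffice. Let $Z_1,Z_2$ be standard normal with correlation $\rho\in(0,1)$, and take the effects in both orientations. This set is unbalanced and $T=s$ solves (4), so Theorem 1(c) forces normality. However, the odd function with $f'(z)=\int e^{yz-y^2/2}|y|^{-1/2}dy$ satisfies

$$Ef\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)=\rho^{1/2}f(z).$$

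It grows like $z^{-3/2}e^{z^2/2}$, so $f(Z_1)$ has a finite mean. This reflects the large $L^1$ spectrum of the Ornstein–Uhlenbeck semigroup (Davies and Simon, 1986).

## 4 Graphs in which constant effects force normality

In this section we read the cases of Theorem 1 from the graph. We begin with a result for all parameters of a given sign pattern, and then classify all graphs for almost all parameters.

### 4.1 Coherent networks

We call a system *coherent* if all weights are nonzero and any two directed paths with the same endpoints have weight products of the same sign. Systems with positive weights are examples.

**Theorem 2.** *Let $G$ be connected and contain two distinct directed paths with the same endpoints. If the system is coherent and all causal effects are constant, then $X$ is multivariate normal.*

*Proof.* By coherence, every ancestral pair has $\beta_{ij}\neq0$. Let $\mathcal S$ consist of all of them. One of the two given paths has a vertex that the other avoids, so a confounded pair exists. Choose a confounded pair $(k,j)$ with $j$ earliest in a topological order and, subject to this, $k$ earliest. Then $(m,k)$ and $(m,j)$ are unconfounded for every ancestor $m$ of $k$.

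For such $m$ put $\eta_m=\beta_{mj}/(\beta_{mk}\beta_{kj})-1$. Coherence gives $\eta_m\ge0$, and $\eta=\max_m\eta_m$ is positive because $(k,j)$ is confounded. Let $l$ attain the maximum. The triangle $l,k,j$ shows that $\mathcal S$ is unbalanced.

Suppose that (9) has a solution. The pairs $(l,k)$ and $(l,j)$ give $D_j=(1+\eta)^2\beta_{kj}^2D_k$. By (3), $\kappa_{kj}=2\beta_{kj}^2\sum_m\omega_m\beta_{mk}^2\eta_m$, with the sum over the ancestors of $k$. The pair $(k,j)$ then gives

$$D_k=-\frac{2\sum_m\omega_m\beta_{mk}^2\eta_m}{\eta(2+\eta)}.$$

The sum lies in $(0,\eta s_k]$, so $0<T_k<s_k$. Whether or not (9) has a solution, Theorem 1 leaves only affine transformations. ∎

### 4.2 General networks

We call a connected DAG a *single-loop graph* if it has exactly one cycle, this cycle is a feed-forward loop, and each interior vertex of its longer path has only one parent. "Almost every" refers to Lebesgue measure on the parameters $(b,\omega)$.

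**Theorem 3.** *Let $G$ be connected with $p\ge2$, and let $\mathcal S$ be the set of all ancestral pairs. The following holds for almost every $(b,\omega)$.*

*(i) If $G$ is a polytree, Theorem 1(a) applies with $\Lambda=\{1\}$.*

*(ii) If $G$ is a single-loop graph, Theorem 1(c) applies. Non-normal margins with constant effects exist if $r<-2$ and do not exist if $r>0$. For $-2<r<0$ they exist exactly when all $T_v\le0$.*

*(iii) For every other graph, all causal effects are constant only if $X$ is multivariate normal.*

*Proof.* Almost everywhere, all weights and all $\beta_{ij}$ with $(i,j)\in\mathcal S$ are nonzero.

(i) No pair is confounded, so $D=0$ solves (9). Each $\beta_{ij}$ is a product along one path, so $G$ itself is a spanning tree with $\Lambda=\{1\}$.

(ii) Let the loop run from $i$ to $j$. We may assume $r\ne-1,-2$, so $\mathcal S$ is unbalanced. Define $D_i$ by (10), and put $D_v=\beta_{iv}^2D_i$ on the loop. The other edges form trees attached to the loop, so $D$ extends uniquely with $D_w=b_{vw}^2D_v$ on each of them.

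A directed path from $v$ to $w$ uses loop edges in at most one segment. It follows that $D_w=\beta_{vw}^2D_v$, unless this segment runs from an interior vertex $k$ to $j$. In that event $v=k$, since $k$ has no parent outside the loop. By the Appendix, these exceptions are exactly the confounded pairs, and they have $\kappa_{kw}=\beta_{jw}^2\kappa_{kj}$. For them, (10) gives

$$D_w=\beta_{jw}^2D_j=\beta_{jw}^2(\beta_{kj}^2D_k-\kappa_{kj}),$$

which is (9). So $\mathcal S$ is consistent. Every $D_v$ has the sign of $D_i=-2s_i/(2+r)$, and $r>0$ gives $0<T_i<s_i$. The claims follow from Theorem 1(c).

(iii) Suppose first that no two distinct directed paths have the same endpoints. Then $T=s$ solves (4). The graph has a cycle, on whose edges $\beta_{vw}=b_{vw}$, so $\mathcal S$ is unbalanced almost everywhere. Theorem 1(c) gives normality.

For the remaining graphs we show that case (d) holds. Call a connected subset of $\mathcal S$ *rigid* at a parameter value if its $\beta_{ij}$ are nonzero and it is neither balanced nor consistent. Balance means that the homogeneous version of (4) has a nonzero solution. Hence, for nonzero $\beta_{ij}$, rigidity means that the augmented matrix of (4) has full column rank.

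The entries of this matrix are polynomials in $(b,\omega)$. A subset that is rigid at one parameter value is therefore rigid almost everywhere, and then so is $\mathcal S$. Zero weights are allowed at that value. The graph contains two internally disjoint directed paths with the same endpoints, and three cases cover all possibilities.

*Case 1: there are two such paths that both have an interior vertex.* Set all other weights to zero, and choose positive weights on the paths with $P\neq Q$. The ancestral pairs along the two paths form an unbalanced set. Applying (10) to each path gives $P/(2P+Q)=Q/(2Q+P)$, that is, $P^2=Q^2$. So the set is inconsistent, and hence rigid.

*Case 2: the only cycle is a feed-forward loop, and an interior vertex $k$ has a second parent $w$.* Take positive weights. The triangle $i,k,j$ is unbalanced. The vertex $w$ lies outside the loop, and the triangle $w,k,j$ is inconsistent, as for the instrument in Section 3.2. Their union is rigid.

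*Case 3: there is a feed-forward loop and more than one cycle.* Number the vertices in topological order. Among the edges $i\to j$ that have a longer directed path beside them, choose one with $j-i$ maximal. Let $k$ be an interior vertex of the longer path.

The weight $b_{ij}$ enters $\beta_{ij}$ additively and does not enter $\beta_{ik}$ or $\beta_{kj}$. We can thus set $b_{ij}$ equal to the polynomial in the other weights that makes

$$\beta_{ij}=-\beta_{ik}\beta_{kj}.$$

The equations (4) on the triangle $i,k,j$ are then solvable exactly when $\tau_{ij}^2-\beta_{kj}^2\tau_{ik}^2-\tau_{kj}^2$ vanishes. This is a nonzero polynomial in the remaining parameters. Indeed, if the only nonzero remaining weights are those on the longer path, then $Q=-2P$ and (10) has no solution.

By maximality, $b_{ij}$ does not enter $\beta_{vw}$ for any other edge $v\to w$. For those edges, $\beta_{vw}$ equals $b_{vw}$ plus a polynomial in the weights of edges with smaller span $w-v$. These $\beta_{vw}$ can therefore be prescribed freely. Deleting $i\to j$ leaves a cycle, and the balance of that cycle is consequently a nontrivial polynomial equation.

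So we can choose the remaining parameters such that the triangle is inconsistent, this cycle is unbalanced, and $\beta_{ik}$, $\beta_{kj}$ and all $\beta_{vw}$ on edges are nonzero. The edges of $G$ together with $(i,k)$ and $(k,j)$ then form a rigid set. ∎

The exceptional parameters in (iii) can occur in arbitrarily large graphs. The complete DAG with $b_{ij}=-2^{j-i-1}$ has $\beta_{ij}=-1$ for all $i<j$, so $X_v=\sinh Z_v$ gives constant effects for all noise variances.

### 4.3 Markov equivalent graphs

Markov equivalent DAGs have the same skeleton and v-structures (Verma and Pearl, 1990). For Gaussian data, all of them give constant effects. The next result shows that for other margins constancy singles out one graph. It resembles the theorem of Shimizu et al. (2006), but the measured variables here need not satisfy linear equations with independent errors.

**Corollary 1.** *Let $G$ be connected. For almost every $(b,\omega)$, if $X$ is not multivariate normal and all effects in $G$ are constant, then no other DAG Markov equivalent to $G$ has only constant effects.*

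*Proof.* Suppose that $G'\neq G$ is such a DAG. The two parametrizations of the latent covariance are related by a diffeomorphism, so we may apply Theorem 3 to both graphs. Both are polytrees or both are single-loop graphs.

No pair can be ancestral and unconfounded in $G$ while its reverse is so in $G'$. The two coefficients would be regression coefficients, with product in $(0,1)$, and $T=s$ would solve their equations (4). Theorem 1(c) would make both variables normal, and Lemma 1 would spread normality to every vertex.

It follows that edges outside the loop have the same direction in both graphs, and that the two loops start at the same vertex $i$. A loop with four or more vertices ends in a v-structure, which would give $G=G'$. So the loop is a triangle, and $G'$ arises by reversing $k\to j$. Neither $k$ nor $j$ has a parent outside the triangle, since each is the interior vertex in one of the graphs.

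By Theorem 1(d), the equations (4) of the two graphs have a common solution. Then (10) gives $r=r'$. Regressing $Z_k$ on $Z_i$ and $Z_j$ gives

$$1+r'=\frac{b_{ik}(b_{kj}^2\omega_k+\omega_j)}{\beta_{ij}b_{kj}\omega_k}.$$

This varies with $\omega_j$, whereas $r$ does not. So $r=r'$ only on a null set. ∎

## 5 Saturating causal effects in regulatory networks

In this section we turn to the response curves used in models of gene regulation. We say that $m_{ij}$ is of *Hill type* if $X_i>0$ and, on the range of $f_i$,

$$m_{ij}(x)=A+B\,h(x),\qquad h(x)=\frac{x^n}{K^n+x^n},$$

with $B\ne0$, half-saturation constant $K>0$ and real Hill coefficient $n\ge1$. This allows activation, repression and a basal level. The Michaelis–Menten response has $n=1$. In a noiseless chain of Michaelis–Menten responses $Bx/(K+x)$ with $B>0$, every total response has the same form, because these maps are closed under composition. We show that no nonparanormal chain shares this property.

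We use two classical theorems (see Conway, 1978). By Picard's theorem, a nonconstant meromorphic function on $\mathbb C$ omits at most two values of $\mathbb C\cup\{\infty\}$. By Hadamard's theorem, an entire function of finite order without zeros is the exponential of a polynomial.

### 5.1 Responses to a common cause

**Lemma 2.** *Let $m_{ij}$ be of Hill type. Then $f_j$ is bounded, and $f_i^n$ extends to a meromorphic function $M$ that takes every value in $\mathbb C\cup\{\infty\}$ except $-K^n$. The function $f_i$ has no entire extension.*

*Proof.* By monotone convergence, the limits of (2) at infinity are those of $f_j$, so $f_j$ is bounded. A Gaussian convolution of a bounded function is entire of order at most two. Hence so is $H=h\circ f_i$, which is bounded and strictly increasing on $\mathbb R$.

We claim that $H$ takes every complex value. If it omitted a non-real value, it would also omit the conjugate and $\infty$, contrary to Picard's theorem. If it omitted a real value $c$, then $H-c=\pm e^{\psi}$ for a real polynomial $\psi$. This polynomial would be strictly monotone, so $H$ would be unbounded on $\mathbb R$.

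Thus $M=K^nH/(1-H)$ has the stated range. If $f_i$ were entire, then $M'/M=nf_i'/f_i$ would have no negative residue. This is impossible, because $M$ has a pole. ∎

**Proposition 1.** *All responses of Hill type to the same cause have the same $n$ and the same $K$.*

*Proof.* Take two such responses to $X_i$, with parameters $(n_1,K_1)$ and $(n_2,K_2)$, and let $M_1,M_2$ be as in Lemma 2. The identity $n_2M_1'/M_1=n_1M_2'/M_2$ holds on $\mathbb R$, and hence on $\mathbb C$. Comparing residues at a zero of $M_1$ shows that $n_1/n_2$ is rational.

Write $n_1=r_1\nu$ and $n_2=r_2\nu$ with coprime positive integers $r_1,r_2$, and choose integers with $e_1r_1+e_2r_2=1$. Then $N=M_1^{e_1}M_2^{e_2}$ is a meromorphic extension of $f_i^\nu$, with $N^{r_1}=M_1$ and $N^{r_2}=M_2$. So $N$ omits all roots of $y^{r_1}=-K_1^{n_1}$ and of $y^{r_2}=-K_2^{n_2}$.

If $\max(r_1,r_2)\ge3$, these are at least three values. If $\{r_1,r_2\}=\{1,2\}$, they are one real and two imaginary values. Picard's theorem leaves only $r_1=r_2=1$. Then $n_1=n_2$ and $M_1=M_2$, and the unique omitted value gives $K_1=K_2$. ∎

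### 5.2 Whole networks

We assume that paths do not cancel, so that $\beta_{ij}\neq0$ for every ancestral pair. This holds whenever the distribution is faithful to $G$.

**Theorem 4.** *There are transformations $f_v$ for which $m_{ij}$ is of Hill type for every ancestral pair if and only if $G$ has no directed path of length two and the edge set of each component of $G$ is balanced. For almost all parameters, this means that $G$ is a forest in which no vertex has both a parent and a child.*

*Proof.* The first three steps exclude a directed path of length two. The fourth reduces the remaining graphs to Theorem 1.

*Step 1.* Suppose that all responses are of Hill type and that some vertex has both a parent and a child. Let $k$ be the earliest such vertex in a topological order, and let $j$ be a child of $k$. The parents of $k$ have no parents. For each parent $m$, put $\lambda_m=\beta_{mk}\beta_{kj}/\beta_{mj}$. Let $i$ be a parent that maximizes $|\lambda_m|$, and write $\lambda=\lambda_i$.

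For $v=k,j$, put $\tilde f_v(z)=f_v(\beta_{iv}z)$ and $t_v=\tau_{iv}^2/\beta_{iv}^2$. Both functions are bounded, by Lemma 2. By Proposition 1, $m_{ij}$ is an affine function of $m_{ik}$, so

$$\phi_{t_j}*\tilde f_j=c\,\phi_{t_k}*\tilde f_k+d,\qquad c\neq0.$$

If $t_j>t_k$, injectivity gives $c\tilde f_k+d=\phi_{t_j-t_k}*\tilde f_j$. Then $f_k$ is entire, contrary to Lemma 2 for the pair $(k,j)$. Hence

$$t_j\le t_k,\qquad \tilde f_j(z)=c\,E\tilde f_k\big(z+\sqrt{t_k-t_j}\,\xi\big)+d. \tag{11}$$

*Step 2.* Since $i$ has no parents, $t_v=\sum_{m\ne i}\omega_m(\beta_{mv}/\beta_{iv})^2$. The nonzero terms of $t_k$ come from the other parents of $k$ and from $k$ itself. With $\lambda_k=1$, these vertices satisfy

$$\frac{\beta_{mj}}{\beta_{ij}}=\frac{\lambda}{\lambda_m}\,\frac{\beta_{mk}}{\beta_{ik}}.$$

If $|\lambda|\ge1$, each term of $t_k$ is at most the corresponding term of $t_j$. The sum $t_j$ also has a positive term for $m=j$, which contradicts (11). Hence $|\lambda|<1$.

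*Step 3.* Write $f=f_k$, and let $h$ be the Hill function of the pair $(k,j)$. Substituting (11) into (2) for this pair shows that $h\circ f$ is an affine function of

$$F(z)=Ef(\lambda z+\sigma\xi)$$

for some $\sigma>0$. We obtain a contradiction from the expansion of cross-ratios, a standard tool of interval dynamics (de Melo and van Strien, 1993).

For a bounded, strictly monotone function $g$ and $R>0$, let $x_0,x_1,x_2,x_3$ be its values at $-\infty,-R,R,\infty$, and put

$$L_g(R)=\log\frac{(x_2-x_0)(x_3-x_1)}{(x_1-x_0)(x_3-x_2)}.$$

Möbius transformations of the values leave $L_g$ unchanged. For positive increasing values $x_a=e^{2y_a}$, the cross-ratio of the $n$th powers is

$$\frac{\sinh n(y_2-y_0)}{\sinh n(y_1-y_0)}\cdot\frac{\sinh n(y_3-y_1)}{\sinh n(y_3-y_2)}.$$

Both factors increase with $n$, because $y\coth y$ increases for $y>0$. So taking $n$th powers does not decrease the cross-ratio, and by continuity this also holds when $x_0=0$. Since $h$ is a Möbius function of $x^n$, we obtain $L_f\le L_{h\circ f}=L_F$.

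We now bound $L_F$ from above. Neither $L_f$ nor $L_F$ changes if we rescale $f$ to have range $(0,1)$ and replace $\lambda$ by $|\lambda|$. Then $L_F(R)=\operatorname{logit}F(R)-\operatorname{logit}F(-R)$, and likewise for $f$. Fix $\ell\in(|\lambda|,1)$ and put $\epsilon_R=\Pr(\sigma\xi>(\ell-|\lambda|)R)$. Monotonicity gives

$$F(-R)\ge(1-\epsilon_R)f(-\ell R),\qquad 1-F(R)\ge(1-\epsilon_R)\big(1-f(\ell R)\big).$$

If $0<x\le\frac12$ and $y\ge(1-\epsilon)x$, then $\frac{1-y}{y}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{1-x}{x}$. Hence, for all $R$ beyond some $R_0$,

$$L_f(R)\le L_F(R)\le L_f(\ell R)+2\log\frac{1+\epsilon_R}{1-\epsilon_R}.$$

The last term is summable along $R=R_0\ell^{-m}$, $m=1,2,\dots$, so $L_f$ is bounded on this sequence. But $L_f(R)\to\infty$, because $f(-R)\to0$ and $f(R)\to1$. This contradiction excludes directed paths of length two.

*Step 4.* Let $G$ have no such path. Its ancestral pairs are its edges, none is confounded, and $T=s$ solves (4).

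If all responses are of Hill type, Proposition 1 gives one Hill function $h_i$ for each vertex $i$ with a child. Replacing $f_i$ by $h_i\circ f_i$ produces bounded margins with constant effects on each component that has an edge. By Theorem 1(c), that component is balanced.

Conversely, let each component be balanced. Theorem 1(a) with $\mu=N(0,1)$ gives bounded margins with constant effects. Rescale each cause into $(0,\frac12)$, and then apply $h^{-1}$ to it for any Hill function $h$. All responses are then of Hill type. Finally, a cycle is balanced only on a null set of weights. ∎

The clock network of Mahmoudi and Wit (2016) contains a cascade: they report an effect of ELF4 on CCA1 and an effect of CCA1 on NI. Theorem 4 does not conflict with their qualitative finding of saturation. It shows that no faithful nonparanormal model on such a graph has exactly Michaelis–Menten responses throughout, whatever its margins.

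## 6 Conclusion

We have determined when the causal effects of a nonparanormal network can all be constant, and when its responses can all be of Hill type. Constancy is governed by products of coefficients around cycles and by the linear system (4). The criteria are unchanged by rescaling the latent variables, so they depend only on the graph and the latent correlations, which ranks identify. For almost all parameters, non-normal systems with constant effects occur only on polytrees and on single-loop graphs with an incoherent loop. Hill responses are more restricted still: the margin of the cause fixes their half-saturation constant and Hill coefficient, so these cannot differ between targets.

Our results concern exact shapes of total effects. They do not bound how closely a network can approximate those shapes, and Theorem 4 does not address Hill responses required only between adjacent variables.

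## Appendix: calculation of equation (10)

Let the only cycle of $G$ consist of two directed paths from $i$ to $j$, with weight products $P$ and $Q$. Two distinct directed paths with common endpoints must separate at $i$, rejoin at $j$ and agree elsewhere. The confounded pairs are therefore exactly the pairs $(k,w)$ in which $k$ is an interior vertex of one of the two paths and $w$ is $j$ or a descendant of $j$.

Let $k$ lie on the first path. A term of (3) for $(k,w)$ is nonzero only if $m$ is $i$ or an ancestor of $i$. For such $m$,

$$\beta_{mk}\beta_{kw}=\beta_{mi}P\beta_{jw},\qquad \beta_{mw}-\beta_{mk}\beta_{kw}=\beta_{mi}Q\beta_{jw}.$$

Since $s_i=\sum_m\omega_m\beta_{mi}^2$, we obtain $\kappa_{kw}=2s_iPQ\beta_{jw}^2$. The equations (9) for $(i,k)$, $(i,j)$ and $(k,j)$ now read

$$D_k=\beta_{ik}^2D_i,\qquad D_j=(P+Q)^2D_i,\qquad D_j=\beta_{kj}^2D_k-2s_iPQ.$$

Eliminating $D_k$ and $D_j$ with $\beta_{ik}\beta_{kj}=P$ gives $Q(2P+Q)D_i=-2s_iPQ$. Division by $Q$ gives (10).
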